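\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cE}{\mathcal{E}}

\title{LEAST SQUARES FITS OF $\Sigma_n\Omega=I$ MATCH THE WORST-CASE ENTRYWISE RATE OF CLIME ONLY UP TO $p\asymp\sqrt{n\log n}$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The GISS$^\rho$ precision matrix estimator of Lv and Zhang fits the columns of $\Sigma_n\Omega=I$ by greedy least squares and uses the CLIME tolerance as a stopping rule. Its entrywise rate $\sqrt{\log p/n}$ was proved for $p\lesssim\sqrt{n/\log n}$. We show that, in the worst case under the same tail conditions and with $\|\Omega_0\|_{L_1}$ bounded, this rate holds if and only if $p=O(\sqrt{n\log n})$. The lower bound applies to a whole family of methods. We construct a sub-Gaussian law with a well-conditioned $4$-sparse precision matrix on which, for $p\gg\sqrt n$, every subset or shrinkage-penalized least squares fit has error at least $c\min(p/n,1)$ with high probability. This remains true with any ridge parameter, and after symmetrization, hard thresholding and rescaling by a factor in $[0,3/2]$, even if an oracle makes all the choices. Such fits need $n\gg p$ for consistency, whereas CLIME needs only $n\gg\log p$. For $l_q$ residuals with $q\ge2$ and ridge parameter at most $3$, the bound becomes $c\min\{1,n^{-1/2}(p/\sqrt n)^{1/(q-1)}\}$. We also give lower bounds for Gaussian data when $p$ is at most a small multiple of $n$.
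\end{abstract}

\noindent\textbf{Keywords:} Precision matrix estimation, CLIME estimator, greedy methods, inverse scale space method, lower bounds.

\section{Introduction}

A sparse precision matrix can be estimated from far fewer observations than there are variables, and much effort has gone into doing this quickly. When a statistical program is replaced by a faster solver, one needs to know in which dimensions its accuracy survives.

Let $X_1,\dots,X_n$ be independent copies of a random vector $X\in\mathbb R^p$ with covariance matrix $\Sigma_0$ and precision matrix $\Omega_0=\Sigma_0^{-1}$. With $\bar X$ the sample mean, put
\[
\Sigma_n=\frac1{n-1}\sum_{k=1}^n(X_k-\bar X)(X_k-\bar X)^T .
\]
Estimators of a sparse $\Omega_0$ have been built from the penalized likelihood \cite{RWRY} and from columnwise regression \cite{SZ}. The CLIME estimator \cite{CLIME} minimizes the $l_1$ norm subject to $|\Sigma_n\Omega-I|_\infty\le\lambda_n$. If $\|\Omega_0\|_{L_1}$ is bounded, its entrywise error is $O(\sqrt{\log p/n})$ under exponential or polynomial tail conditions, and $p$ may be much larger than $n$.

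Each column equation $\Sigma_n\beta=e_i$ also resembles a compressive sensing problem. Many fast algorithms for such problems work with the Euclidean residual, among them OMP \cite{Tropp04}, HTP \cite{HTP}, Bregman iteration \cite{YOGD}, aISS \cite{aISS} and GISS$^\rho$ \cite{MZ}. Lv and Zhang \cite{LZ} apply GISS$^\rho$ and stop when the CLIME constraint is met. Their Theorem 4.1 recovers the CLIME rate when $\lambda_n$ stays below $1/p$, which requires $p\lesssim\sqrt{n/\log n}$. We know of no later improvement of this range, and of no lower bound for the estimator.

Several related obstructions are known. Zhang, Wainwright and Jordan \cite{ZWJ} prove lower bounds in sparse regression for least squares with coordinate-separable penalties. Their gap from the optimal rate requires a small restricted eigenvalue, and for nonconvex penalties they exhibit bad local minima, without excluding good ones. We borrow their aim of treating all penalties with one example. Our example is well conditioned, and our bound covers every local minimum. Rosenbaum and Tsybakov \cite{RT} show that standard sparse estimators are unstable when the design matrix is noisy. Minimizing $|\Sigma_n\beta-e_i|_2$ on a fixed support is a generalized method of moments with $p$ moment conditions, and the bias caused by many moments is well known in econometrics \cite{NS,HP}. So is the bias of order $p/n$ of the inverse Wishart matrix. These last facts concern particular fits. They leave open whether a choice of support, penalty, ridge parameter or scale can make the biases cancel.

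In this article we construct a law for which they cannot cancel, and we determine how far the dimension restriction in \cite{LZ} can be relaxed.
\begin{itemize}
\item On this law, for all $p\gg\sqrt n$, the whole least squares family defined in Section \ref{sec:fit} has error at least $c\min(p/n,1)$ (Theorem \ref{th:lower}).
\item Under the tail conditions of \cite{LZ}, with bounded $\|\Omega_0\|_{L_1}$ and the usual tuning, GISS$^\rho$ has error $O(\sqrt{\log p/n}+p/n)$ in a range of $p$ extending polynomially beyond $\sqrt n$ (Theorem \ref{th:upper}). Hence the admissible dimension grows by a factor $\log n$, and by no more.
\item Replacing the Euclidean norm by a fixed $l_q$ norm with $q\ge2$, the ridge parameter being at most $3$, leaves a barrier at $p=n^{1/2+o(1)}$. This follows from a necessary flatness condition on the loss (Theorem \ref{th:loss}).
\item For Gaussian data and $\sqrt n\ll p\le cn$, the oracle bound without rescaling already holds for a graph with one edge. Moreover, for $\sqrt{n\log n}\ll p\le n/2$, unregularized GISS$^\rho$ with the usual tolerance returns almost fully dense columns in every well-conditioned Gaussian model (Theorems \ref{th:gauss} and \ref{th:dense}).
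\end{itemize}

Section \ref{sec:pre} fixes notation and recalls the two estimators. Section \ref{sec:fit} defines the family of fits and the example. The results are stated in Section \ref{sec:theo} and discussed in Section \ref{sec:dc}. Their proofs are in the Appendix.

\section{Preliminary}\label{sec:pre}

\subsection{Notations and definitions}

We write $|\cdot|_q$ for the $l_q$ norm of a vector and $e_i$ for the $i$th coordinate vector. For a matrix, $|\cdot|_\infty$ is the largest absolute entry, $\|\cdot\|_{L_1}$ is the largest absolute column sum, and $\|\cdot\|_2$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. The pseudoinverse of $D$ is $D^+$, and $\omega_i$ is the $i$th column of $\Omega_0$. Scalar functions act on vectors coordinatewise. The letters $c,C$ denote positive constants that may change from line to line. They are absolute unless a statement says otherwise.

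\subsection{CLIME and GISS$^\rho$ estimators}

For a ridge parameter $\gamma\ge0$ let $H=\Sigma_n+\gamma I$. The residual of a candidate $\beta$ for the $i$th column is $r=e_i-H\beta$. CLIME takes a vector of least $l_1$ norm with
\begin{equation}\label{stop}
|r|_\infty\le\lambda_n .
\end{equation}

GISS$^\rho$, with $\rho\ge1$, maintains a dual vector and calls a coordinate active when its dual value has magnitude at least $1$. Each iterate minimizes $|r|_2$ among vectors supported on the active set. The dual vector then moves with velocity $Hr$ until $\rho$ times the first time at which a new coordinate becomes active. The output is the first iterate satisfying \eqref{stop}; see \cite[Algorithm 1]{LZ}. The active set grows at each step, so the algorithm stops within $p$ steps if $H$ is nonsingular.

Both methods assemble the columns into a matrix and then \emph{symmetrize} it: the entries in positions $(i,j)$ and $(j,i)$ are both replaced by the one of smaller magnitude.

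\section{Precision matrix estimation by residual fitting}\label{sec:fit}

\subsection{A family containing GISS$^\rho$}

A \emph{score} is a continuous odd function $\psi$ such that $\psi(x)/x$ is nonnegative and nondecreasing on $(0,\infty)$. It defines the loss $L_\psi(\beta)=\sum_j\int_0^{r_j}\psi$. Least squares corresponds to $\psi(x)=x$, and the $l_q$ residual with $q\ge2$ to $\psi_q(x)=\mathrm{sign}(x)|x|^{q-1}$. We call $\beta$ a \emph{$\psi$-fit} of column $i$ if
\begin{equation}\label{fit}
\beta_j\,\big(H\psi(r)\big)_j\ge0\qquad\text{for all }j .
\end{equation}
For $\psi(x)=x$ we speak of a \emph{least squares fit}.

\begin{lemma}\label{lem:fit}
Let $J:\mathbb R^p\to\mathbb R\cup\{\infty\}$ be a shrinkage penalty, meaning that $J$ does not increase when one coordinate is multiplied by a number in $[0,1]$. Every local minimizer of $L_\psi+J$ at which $J$ is finite is a $\psi$-fit. Every $\psi$-fit of column $i$ satisfies
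\begin{equation}\label{energy}
\sum_j\beta_j\big(H\psi(r)\big)_j+\sum_jr_j\psi(r_j)=\psi(r_i),
\end{equation}
where all summands are nonnegative. In particular, a least squares fit satisfies
\begin{equation}\label{ball}
|r|_2^2\le r_i\qquad\text{and}\qquad|H\beta|_2\le1 .
\end{equation}
\end{lemma}

Taking for $J$ the indicator function of a support set, with or without sign constraints, covers every iterate of GISS$^\rho$, aISS, OMP and HTP, as well as best subset selection. Taking a positive multiple of $|\beta|_1-d^T\beta$ with $|d|_\infty\le1$ covers every Bregman iterate. The Lasso, ridge, SCAD and MCP penalties, with arbitrary data-dependent weights, are shrinkage penalties. Every exact solution of $H\beta=e_i$ is a fit too. The first inequality in \eqref{ball} is a form of the ellipsoid bound of Chamberlain and Leamer \cite{CL}.

Let $\cE_\psi(\gamma)$ be the set of all matrices obtained in the following way. Choose any $\psi$-fit for each column, symmetrize or not, and then replace any set of entries by zero. We write $\cE(\gamma)$ when $\psi(x)=x$. Our lower bounds hold for all members of these sets simultaneously, so the choices may depend on $\Omega_0$ itself.

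\subsection{The example}

Let
\[
A=\begin{pmatrix}4&1&1&1\\1&1&0&0\\1&0&1&0\\1&0&0&1\end{pmatrix},\qquad
A^{-1}=\begin{pmatrix}1&-1&-1&-1\\-1&2&1&1\\-1&1&2&1\\-1&1&1&2\end{pmatrix},\qquad
g=\frac13\begin{pmatrix}0\\0\\2\\-1\end{pmatrix}.
\]
Put $m=p-4$. Let $\pi_0=1/2$ if $m\le n/4$, and $\pi_0=1/8$ otherwise. The law $P_{n,p}$ of $X=(Y,Z)\in\mathbb R^4\times\mathbb R^m$ is a mixture of two types.
\begin{itemize}
\item With probability $\pi_0$, take $Y=g$ and $Z\sim N(0,\pi_0^{-1}I_m)$.
\item With probability $1-\pi_0$, take $Z=0$ and
$Y\sim N\big(-\frac{\pi_0}{1-\pi_0}g,\ \frac1{1-\pi_0}(A-\frac{\pi_0}{1-\pi_0}gg^T)\big)$.
\end{itemize}
The last covariance is positive definite because $g^TA^{-1}g=2/3<1$. Direct computation gives $\E X=0$ and
\[
\Sigma_0=\mathrm{diag}(A,I_m),\qquad\Omega_0=\mathrm{diag}(A^{-1},I_m).
\]
Thus $\Omega_0$ has at most four nonzero entries per column, $\|\Omega_0\|_{L_1}=5$, and its spectrum lies in $[1/5,5]$. The vector $X$ is sub-Gaussian with an absolute constant.

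The mixture makes the sample cross-covariance of $Y$ and $Z$ exactly of rank one. The $m$ irrelevant variables can therefore influence a fit on the first four coordinates only through two scalars. Coordinate $2$ forces an accurate fit to have a small residual there. The opposite signs of $g_3$ and $g_4$ prevent rescaling and symmetrization from hiding the remaining error.

\section{Theoretical Analysis}\label{sec:theo}

\subsection{Asymptotic analysis}

We use the tail conditions of \cite{CLIME,LZ}. Write $X^{(j)}$ for the $j$th coordinate of $X-\E X$.

\medskip
\noindent(C1) For some $\eta\in(0,1/4)$, we have $\log p\le\eta n$ and $\max_j\E\exp(\eta|X^{(j)}|^2)\le K$.

\smallskip
\noindent(C2) For some $\tilde\gamma,c_1,\delta>0$, we have $p\le c_1n^{\tilde\gamma}$ and $\max_j\E|X^{(j)}|^\nu\le K$, where $\nu=4\tilde\gamma+4+\delta$.

\medskip
The laws $P_{n,p}$ satisfy the moment bound in (C1) with $\eta=1/32$ and an absolute $K$. They satisfy the one in (C2) with $K$ depending only on $\nu$.

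\begin{theorem}\label{th:lower}
Let $n,p\ge C$ and let the data have law $P_{n,p}$. With probability at least $1-C\exp\{-c\min(p^2/n,n)\}$,
\[
\inf_{\gamma\ge0}\ \inf_{\hat\Omega\in\cE(\gamma)}\ \inf_{0\le\alpha\le3/2}\ |\alpha\hat\Omega-\Omega_0|_\infty\ \ge\ c\min\Big(\frac pn,1\Big).
\]
\end{theorem}

The theorem assumes no stopping rule, no sparsity of the fit and no upper bound on $p$. The range of $\alpha$ includes the usual inverse Wishart correction. On the same law CLIME has error $O(\sqrt{\log p/n})$ whenever $\log p\le n/32$ \cite[Theorem 4]{CLIME}.

The next result shows that GISS$^\rho$ attains the order $p/n$.

\begin{theorem}\label{th:upper}
Fix $M,\tau>0$, and let $p\ge2$ and $\|\Omega_0\|_{L_1}\le M$. Here the constants may depend on $M$, $\tau$ and the constants of the tail condition. Suppose that either
\begin{itemize}
\item (C1) holds and $p\le cn/\log^2n$, or
\item (C2) holds and $p\le n^{1/2+\delta/(5\nu)}$.
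\end{itemize}
With probability $1-O(p^{-\tau})$ in the first case, and $1-O(n^{-\delta/8}+p^{-\tau/2})$ in the second, $\Sigma_n$ is nonsingular and the following holds for all $\gamma\in[0,1]$ and $\lambda_n\ge0$. Every matrix whose columns are least squares fits obeying \eqref{stop} satisfies, before and after symmetrization,
\[
|\hat\Omega-\Omega_0|_\infty\le C\Big(\lambda_n+\gamma+\sqrt{\frac{\log p}n}+\frac pn\Big).
\]
In particular this holds for GISS$^\rho$ with any $\rho\ge1$.
\end{theorem}

\begin{corollary}\label{cor:iff}
Consider all laws satisfying $\|\Omega_0\|_{L_1}\le M$ and one of the tail conditions, with fixed constants that admit the laws $P_{n,p}$. Let $n,p\to\infty$ with $\log p=o(n)$, and let $\lambda_n$ and $\gamma$ be $O(\sqrt{\log p/n})$. Then GISS$^\rho$ has entrywise error $O_P(\sqrt{\log p/n})$ uniformly over this class if and only if
\[
p=O(\sqrt{n\log n}).
\]
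A run that never meets \eqref{stop} counts as a failure.
\end{corollary}

\subsection{Other residual losses}

One might try to pass the barrier by giving more weight to large residuals. The following theorem says how much is required.

\begin{theorem}\label{th:loss}
Let $n,p\ge C$, let $1\le x\le c\min(n,p)$, and let the data have law $P_{n,p}$. With probability at least $1-Ce^{-x}$, the following holds for all scores $\psi$, all $\gamma\in[0,3]$, all $\hat\Omega\in\cE_\psi(\gamma)$ and all $\alpha\in[0,3/2]$. The number
$\varepsilon=|\alpha\hat\Omega-\Omega_0|_\infty+\sqrt{x/n}$ satisfies
\begin{equation}\label{alt}
\varepsilon\ge c\min\Big(\frac pn,1\Big)\qquad\text{or}\qquad
\psi(C\varepsilon)\ge\frac{cp}{\sqrt n}\,\psi\Big(\frac c{\sqrt n}\Big).
\end{equation}
\end{theorem}

To attain the CLIME rate beyond the barrier, the score must therefore be smaller at the noise level $c/\sqrt n$ than at $C\sqrt{\log p/n}$, by a factor of order $p/\sqrt n$. CLIME does this in the extreme. Its columns are $\psi$-fits for $\psi(x)=\mathrm{sign}(x)(|x|-\lambda_n)_+$, which vanishes at the noise level.

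\begin{corollary}\label{cor:q}
Let $n,p\ge C$, $p\ge\sqrt n$ and $q\ge2$, and put
\[
\Delta_q=\min\Big\{1,\ \frac1{\sqrt n}\Big(\frac p{\sqrt n}\Big)^{1/(q-1)}\Big\}.
\]
Under $P_{n,p}$ the following statements hold, with constants independent of $q$.
\begin{itemize}
\item With probability at least $1-C\exp(-cn\Delta_q^2)$, we have $|\alpha\hat\Omega-\Omega_0|_\infty\ge c\Delta_q$ for all $\gamma\in[0,3]$, $\hat\Omega\in\cE_{\psi_q}(\gamma)$ and $\alpha\in[0,3/2]$.
\item If $\lambda=\sqrt{\log p/n}\le c$, then with probability $1-O(1/p)$ the minimizers of $|r|_q$ on the true supports, with $\gamma=0$, have entrywise error at most $C\lambda(1+p\lambda)^{1/(q-1)}$.
\end{itemize}
\end{corollary}

When $\Delta_q<1$ the two bounds differ by a factor $O(\log p)$. If $p\ge n^{1/2+a}$ for a fixed $a>0$ and $\log p=o(n)$, the first bound shows that the CLIME rate requires $q\gtrsim\log p/\log\log p$.

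\subsection{Gaussian data and sparsity properties}

For Gaussian data with $p<n-2$, the matrix $\frac{n-p-2}{n-1}\Sigma_n^{-1}$ is unbiased, so we now leave out rescaling. The oracle bound then persists, for a different reason: the contributions of the irrelevant variables are spread over all directions, and no selection of them cancels the bias.

\begin{theorem}\label{th:gauss}
Let $X$ be Gaussian with unit variances. Suppose that its first two coordinates have correlation $0.999$ and that all other correlations are zero. If $p^2/n\to\infty$ and $p\le cn$, then with probability tending to one,
\[
\inf_{\gamma\ge0}\ \inf_{\hat\Omega\in\cE(\gamma)}|\hat\Omega-\Omega_0|_\infty\ge c\,\frac pn .
\]
\end{theorem}

When the stopping rule is imposed, no special covariance is needed to see a failure.

\begin{theorem}\label{th:dense}
Let $X$ be Gaussian, with the spectrum of $\Sigma_0$ in $[1/L,L]$ for a fixed $L$. Let $\gamma=0$, $p\to\infty$, $p\le n/2$ and $\lambda_n=o(p/n)$. With probability tending to one, every least squares fit obeying \eqref{stop} has $(1-o(1))p$ nonzero entries, and every matrix with such columns satisfies, before and after symmetrization,
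\[
\|\hat\Omega-\Omega_0\|_2^2\ge\frac1p\|\hat\Omega-\Omega_0\|_F^2\ge c_L\,\frac pn .
\]
\end{theorem}

Rates in these two norms were observed numerically and left unproved in \cite[Section 5.2]{LZ}. For bounded degree, CLIME has both quantities of order at most $\log p/n$ \cite{CLIME}. Theorem \ref{th:dense} excludes these rates for the unthresholded GISS$^\rho$ estimator with $\gamma=0$ and $\lambda_n\asymp\sqrt{\log p/n}$, throughout $\sqrt{n\log n}\ll p\le n/2$.

\section{Discussion and Conclusion}\label{sec:dc}

Using the CLIME tolerance as a stopping rule for least squares preserves the worst-case entrywise rate exactly up to $p\asymp\sqrt{n\log n}$. The reason is visible in \eqref{ball}. The true column has a residual of squared length about $p/n$. A least squares fit must either keep an error of that size in the $i$th equation, or fit the noise in the other equations. In our example both actions, and every combination of them, move the estimate away from the truth.

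The obstruction lies in the loss. Greedy methods based on the likelihood or on regression between the variables \cite{JJR,KKMM} are outside our family, and work under their own assumptions with sample sizes logarithmic in $p$. Our bounds also say nothing about intermediate iterates of solvers that violate \eqref{fit}. We have kept $M$ fixed, and we have not determined the spectral norm rate of GISS$^\rho$ below the threshold.

\section*{Appendix}

Besides the inequalities of Hoeffding and Bernstein, we use four published results.
\begin{itemize}
\item[(T1)] \cite{DS} For $l\le l'$, the singular values of an $l'\times l$ standard Gaussian matrix lie in $[\sqrt{l'}-\sqrt l-t,\sqrt{l'}+\sqrt l+t]$ with probability at least $1-2e^{-t^2/2}$.
\item[(T2)] \cite{Tropp12} The average of $n$ i.i.d.\ positive semidefinite $p\times p$ matrices, with norm at most $R$ and mean $\succeq\mu I$, is $\succeq(1-t)\mu I$ with probability at least $1-p\exp(-t^2n\mu/(2R))$, for $t\in(0,1)$.
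\item[(T3)] (Talagrand's inequality, in the form of \cite{Bousquet}.) Let $V_k$ be i.i.d.\ vectors with $|V|_2\le U$ and $\sup_{|y|_2=1}\E(y^TV)^2\le\sigma^2$. With probability at least $1-e^{-x}$,
\[
\Big|\frac1n\sum_kV_k-\E V\Big|_2^2\le C\Big(\frac{\E|V|_2^2}n+\frac{\sigma^2x}n+\frac{U^2x^2}{n^2}\Big).
\]
\item[(T4)] \cite[proofs of Theorems 1 and 4]{CLIME} We have $|\Sigma_n-\Sigma_0|_\infty\le C\sqrt{\log p/n}$ with probability $1-O(p^{-\tau})$ under (C1), and $1-O(n^{-\delta/8}+p^{-\tau/2})$ under (C2). Here $C$ depends on $\tau$ and the tail constants. The divisor $n$ used there, in place of $n-1$, affects only $C$.
\end{itemize}
For vectors, $O(\cdot)$ refers to the Euclidean norm.

\begin{proof}[Proof of Lemma \ref{lem:fit}]
Replace $\beta_j$ by $t\beta_j$. The derivative of $L_\psi$ at $t=1$ is $-\beta_j(H\psi(r))_j$. If it were positive, a slight decrease of $t$ would lower $L_\psi$ without raising $J$. This proves \eqref{fit}. Identity \eqref{energy} follows from $\beta^TH\psi(r)=(e_i-r)^T\psi(r)$. For $\psi(x)=x$ it gives $|r|_2^2\le r_i$, and then $|H\beta|_2^2=1-2r_i+|r|_2^2\le1$.
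\end{proof}

We first prove Theorem \ref{th:loss}, from which Theorem \ref{th:lower} follows.

\begin{proof}[Proof of Theorem \ref{th:loss}]
Let $B=\{1,\dots,4\}$ and $N=\{5,\dots,p\}$. Put $\phi=\min(p/n,1)$ and $\Phi=\max(p/n,1)$, so that $\phi\Phi=p/n$.

\medskip\noindent\emph{Step 1: the sample covariance.}
Let $k$ be the number of observations of the first type, and let $\mathbf Z$ be the $k\times m$ matrix of their $Z$ parts. Since $Y=g$ whenever $Z\ne0$,
\[
\Sigma_n=\begin{pmatrix}\hat A&\hat gz^T\\z\hat g^T&D\end{pmatrix},\qquad
\hat g=g-\bar Y,\qquad z=\frac{\mathbf Z^T\mathbf 1}{n-1},\qquad
D=\frac{\mathbf Z^T(I_k-\mathbf 1\mathbf 1^T/n)\mathbf Z}{n-1}.
\]
We claim that, with probability at least $1-Ce^{-x}$,
\begin{gather}
|\hat A-A|_\infty+|\hat g-g|_\infty\le C\sqrt{x/n},\label{E1}\\
z\in\mathrm{range}(D),\qquad|z|_2^2\ge cp/n,\qquad
\mathrm{spec}(D)\subset\{0\}\cup[c\Phi,C\Phi].\label{E2}
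\end{gather}
Bound \eqref{E1} is Bernstein's inequality in dimension four. For \eqref{E2}, we have $0.9\pi_0n\le k\le1.1\pi_0n$ except with probability $2e^{-cn}$. By the choice of $\pi_0$, this gives $\min(k,m)\le0.56\max(k,m)$ and $\max(k,m)\asymp n\Phi$. Conditionally on $k$, (T1) shows that the nonzero eigenvalues of $\mathbf Z^T\mathbf Z$ are of order $n\Phi$, except with probability $2e^{-cn}$. Moreover,
\[
0.45\,\mathbf Z^T\mathbf Z\preceq(n-1)D\preceq\mathbf Z^T\mathbf Z .
\]
This gives the assertions on the range and the spectrum. Finally, $|z|_2^2$ is conditionally distributed as $k\chi^2_m/(\pi_0(n-1)^2)$, which is at least $cp/n$ except with probability $e^{-cp}$.

The rest of the proof is deterministic. Assume $\varepsilon\le c_0\phi$ for a sufficiently small absolute $c_0$, since otherwise \eqref{alt} holds. Let $d=c_*/\sqrt n$, where $c_*\le1$ will be fixed in Step 5 in terms of the constants in \eqref{E2} alone. Note that $\varepsilon\ge d$. We may assume $\psi(d)>0$, since otherwise \eqref{alt} is trivial. Then $\psi$ is strictly increasing on $[d,\infty)$. As for every score, $\psi$ is nondecreasing and
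\begin{equation}\label{super}
\Lambda\psi(t)\le\psi(\Lambda t)\qquad(\Lambda\ge1,\ t\ge0).
\end{equation}

\medskip\noindent\emph{Step 2: a priori bounds.}
Let $\beta=(u,v)\in\mathbb R^4\times\mathbb R^m$ be the fit used for the first column. Since $(\Omega_0)_{11}=1$ and $\varepsilon<1$, we have $\alpha>0$ and $\hat\Omega_{11}=u_1$. Also $|\hat\Omega_{j1}|\le|u_j|$. With $\kappa=1/\alpha\ge2/3$ it follows that
\begin{equation}\label{acc}
|u_1-\kappa|\le\kappa\varepsilon,\qquad|u_j|\ge\kappa(1-\varepsilon)\ge\tfrac12\quad(j\in B).
\end{equation}
Put $s=\psi(r)$, $b=z^Tv$, $a=z^Ts_N$ and $t=\hat g^Tu$. The block form gives
\begin{align}
r_B&=e_1-(\hat A+\gamma I)u-b\hat g,\label{rB}\\
r_N&=-tz-(D+\gamma I)v,\label{rN}\\
(Hs)_B&=(\hat A+\gamma I)s_B+a\hat g.\label{sB}
\end{align}
We shall use twice the inequality
\begin{equation}\label{inj}
|f|_2+|\xi|\le C\big(|f_1|+|(\hat A+\gamma I)f+\xi\hat g|_2\big)\qquad(f\in\mathbb R^4,\ \xi\in\mathbb R).
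\end{equation}
To prove it, suppose $f_1=0$ and $(A+\gamma I)f+\xi g=0$. Rows $2$ to $4$ give $f_j=-\xi g_j/(1+\gamma)$. Row $1$ then gives $\xi(g_2+g_3+g_4)=0$, so $\xi=0$ and $f=0$. Compactness in $\gamma\in[0,3]$ yields \eqref{inj} for $A$ and $g$. The perturbation in \eqref{E1} is $O(\varepsilon)$ and can be absorbed.

By \eqref{energy}, $|r|_\infty\psi(|r|_\infty)\le s_1\le\psi(|r|_\infty)$, and hence $|r|_\infty\le1$. Applying \eqref{inj} to \eqref{rB} gives $|u|_2+|b|\le C\kappa$. Therefore
\begin{equation}\label{rB2}
r_B=e_1-(A+\gamma I)u-bg+O(\kappa\varepsilon).
\end{equation}
Again by \eqref{energy}, $0\le u_j(Hs)_j\le s_1$. With \eqref{acc} this gives $|(Hs)_j|\le2s_1$ for $j\in B$. Applying \eqref{inj} to \eqref{sB}, we obtain
\begin{equation}\label{sbound}
|s_B|_2+|a|\le Cs_1 .
\end{equation}

\medskip\noindent\emph{Step 3: the residual on $B$ is small.}
Since $g_2=0$, row $2$ of \eqref{rB2} reads
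\[
r_2=-u_1-(1+\gamma)u_2+O(\kappa\varepsilon).
\]
If $u_2>0$, then \eqref{acc} gives $r_2\le-\kappa(2-C\varepsilon)<-1$, which is impossible. Hence $u_2<0$, and
\begin{equation}\label{r2}
r_2\ge\kappa\gamma-C\kappa\varepsilon .
\end{equation}
Because $u_2<0$, conditions \eqref{fit}, \eqref{sB} and \eqref{sbound} give
\[
0\ge(Hs)_2\ge(1-C\varepsilon)s_1+(1+\gamma)s_2 .
\]
By \eqref{r2}, $-s_2=\psi(-r_2)\le\psi(C\kappa\varepsilon)$. Thus $s_1\le8\psi(C\kappa\varepsilon)$. Now \eqref{sbound} and \eqref{super} give $|s_B|_\infty\le\psi(C'\kappa\varepsilon)$ for an absolute $C'\ge2$. Since $C'\kappa\varepsilon\ge d$, strict monotonicity yields
\begin{equation}\label{small}
|r_B|_\infty\le C'\kappa\varepsilon .
\end{equation}
Comparing with \eqref{r2}, we also find $\gamma=O(\varepsilon)$.

\medskip\noindent\emph{Step 4: the scalar $b$ is small.}
Equations \eqref{rB2} and \eqref{small} now give $Au+bg=e_1+O(\kappa\varepsilon)$. Put $y=b/(3\kappa)$. Rows $2$ to $4$, followed by row $1$, give
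\[
u/\kappa=\big(1,\,-1,\,-(1+2y),\,-(1-y)\big)^T+O(\varepsilon),\qquad\alpha=1-y+O(\varepsilon).
\]
As $0\le\alpha\le3/2$, both $1-y$ and $1+2y$ are at least $-C\varepsilon$. By \eqref{acc}, both have magnitude at least $1-C\varepsilon$. So both are at least $1-C\varepsilon$, which forces $y=O(\varepsilon)$. Consequently,
\begin{equation}\label{bsmall}
\kappa=1+O(\varepsilon),\qquad b=O(\varepsilon),\qquad t=-\tfrac13+O(\varepsilon).
\end{equation}

\medskip\noindent\emph{Step 5: the residual on $N$ is large.}
Let $w=(D+\gamma I)^+z$ and $h=z^Tw$. By \eqref{E2},
\[
(D+\gamma I)w=z,\qquad h\ge\frac{|z|_2^2}{C\Phi+3}\ge c\phi,\qquad|w|_2^2\le\frac{Ch}\Phi .
\]
From \eqref{rN} and \eqref{bsmall}, $w^Tr_N=-th-b\ge h/6$ once $c_0$ is small. Hence
\[
|r_N|_2^2\ge\frac{h^2}{36|w|_2^2}\ge ch\Phi\ge c_2\frac pn ,
\]
where $c_2$ depends only on the constants in \eqref{E2}. Take $c_*^2=\min(1,c_2/2)$. The coordinates with $|r_j|<d$ contribute at most $pd^2$ to $|r|_2^2$, so the others contribute at least $pd^2$. Using \eqref{small}, \eqref{bsmall} and \eqref{energy},
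\[
\psi(C\varepsilon)\ge\psi(r_1)\ge\sum_{|r_j|\ge d}r_j\psi(r_j)\ge\frac{\psi(d)}d\,pd^2=pd\,\psi(d).
\]
This is the second alternative in \eqref{alt}.
\end{proof}

\begin{proof}[Proofs of Corollary \ref{cor:q} and Theorem \ref{th:lower}]
For $p\ge\sqrt n$ we have $\Delta_q\le\Delta_2=\min(p/n,1)$. With $\psi=\psi_q$, either alternative in \eqref{alt} gives $\varepsilon\ge c_3\Delta_q$ for an absolute $c_3$. Take $x=c_4n\Delta_q^2$ with a small $c_4\le c_3^2/4$. This is admissible because $n\Delta_q^2\le\min(n,p)$; if $x<1$, the probability bound is vacuous. Subtracting $\sqrt{x/n}$ proves the first part of the corollary.

The case $q=2$ proves Theorem \ref{th:lower} for $\gamma\le3$, its statement being vacuous when $p<\sqrt n$. If $\gamma>3$, then \eqref{ball} gives $|\beta|_2\le1/3$. Thus $|\alpha\hat\Omega_{11}|\le1/2$, and the error is at least $1/2$.

For the second part of the corollary, work on the event $|\Sigma_n-\Sigma_0|_\infty\le C\lambda$ of (T4). Let $\beta$ be the fit of column $i$, and put $f=\beta-\omega_i$ and $r^*=e_i-\Sigma_n\omega_i$. Then $|r^*|_\infty\le C\lambda$ and $r^*-r=\Sigma_nf$. Optimality on the true support gives $f^T\Sigma_n\psi_q(r)=0$. Since $(s-t)(\psi_q(s)-\psi_q(t))\ge2^{2-q}|s-t|^q$,
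\[
2^{2-q}|\Sigma_nf|_q^q\le f^T\Sigma_n\psi_q(r^*)\le|f|_1\,(7+Cp\lambda)(C\lambda)^{q-1}.
\]
The support has at most four elements, and the corresponding principal block of $\Sigma_n$ is $\succeq cI$. So $|\Sigma_nf|_q\ge c|f|_1$, and the bound follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}]
We may assume that $\E X=0$ and that $n$ is large. Under (C1) set $a=\tau$ and $T^2=(2+\tau)\eta^{-1}\log n$. Under (C2) set $a=\delta/8$ and $T=n^{1/4-\delta/(8\nu)}$. Let $G=\{|X|_\infty\le T\}$.

Summing over coordinates bounds $\E[|X|_\infty^2\mathbb I_{G^c}]$ by $pKT^2e^{-\eta T^2}$ in the first case and by $pKT^{2-\nu}$ in the second. In both cases,
\begin{equation}\label{trunc}
\E\big[|X|_\infty^2\mathbb I_{G^c}\big]\le CT^2n^{-1-a},\qquad T^2\log n\le\sqrt n,\qquad pT^2\log n\le c'n,
\end{equation}
where $c'$ can be made as small as needed. In particular, all observations lie in $G$ with probability $1-O(n^{-a})$.

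Let $W=\Omega_0^{1/2}X$, so that $\E WW^T=I$ and $|W|_2^2\le M|X|_2^2\le Mp|X|_\infty^2$. By \eqref{trunc}, $\E[WW^T\mathbb I_G]\succeq0.9I$. Then (T2) with $R=MpT^2$ gives
\begin{equation}\label{cher}
\frac1n\sum_kW_kW_k^T\succeq0.8I
\end{equation}
with probability $1-O(n^{-a})$.

Next let $\xi$ be the constant $1$ or one of the variables $\omega_j^TX$, and put $V=\xi W\mathbb I_G$. We have $|V|_2\le C\sqrt p\,T^2$, and $\E(y^TV)^2\le CT^2$ for unit $y$. The coordinates of $X$ have bounded fourth moments and $|\omega_j|_1\le M$, so $\E|V|_2^2\le Cp$. By the Cauchy--Schwarz inequality and \eqref{trunc},
\[
|\E V-\E\xi W|_2^2\le\E[\xi^2\mathbb I_{G^c}]\le CT^2/n .
\]
Apply (T3) with $x=(1+a)\log n$ and use \eqref{trunc}. With probability $1-O(n^{-a})$, for all $p+1$ choices of $\xi$,
\begin{equation}\label{vec}
\Big|\frac1n\sum_k\xi_kW_k-\E\xi W\Big|_2^2\le C\Big(\frac pn+\frac1{\sqrt n}\Big).
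\end{equation}

For $\xi=1$ this bounds $|\bar W|_2^2$, which is therefore at most $0.3$. Together with \eqref{cher}, we get $\Sigma_n\succeq\Sigma_0/2$ and $H^{-1}\preceq2\Omega_0$.

Put $r_j^*=e_j-H\omega_j$. For $\xi=\omega_j^TX$ we have $\E\xi W=\Omega_0^{1/2}e_j$ and
\[
\Omega_0^{1/2}\Sigma_n\omega_j=\frac n{n-1}\Big(\frac1n\sum_k\xi_kW_k-\bar W\bar W^T\Omega_0^{1/2}e_j\Big).
\]
Hence \eqref{vec} and (T4) give
\[
Q:=\max_j|\Omega_0^{1/2}r_j^*|_2^2\le C\Big(\frac pn+\frac1{\sqrt n}+\gamma^2\Big),\qquad
\max_j|r_j^*|_\infty\le C\Big(\sqrt{\frac{\log p}n}+\gamma\Big).
\]

Let $\beta$ be a least squares fit of column $i$ obeying \eqref{stop}. By \eqref{ball}, $|r|_2^2\le\lambda_n$. From $H(\beta-\omega_i)=r_i^*-r$ and $e_j=H\omega_j+r_j^*$,
\[
(\beta-\omega_i)_j=\omega_j^T(r_i^*-r)+(r_j^*)^TH^{-1}(r_i^*-r).
\]
The first term has magnitude at most $M(|r_i^*|_\infty+\lambda_n)$. The second has magnitude at most
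$2\sqrt Q(\sqrt Q+\sqrt{M\lambda_n})\le3Q+M\lambda_n$. This proves the bound. Symmetrization does not increase the entrywise error, because $\Omega_0$ is symmetric.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:iff}]
If $p=O(\sqrt{n\log n})$, then $p/n=O(\sqrt{\log p/n})$, as one sees by treating $p\le\sqrt n$ and $p>\sqrt n$ separately. Theorem \ref{th:upper} then applies for large $n$ and gives the rate. Otherwise $p/\sqrt{n\log n}\to\infty$ along a subsequence. There $\min(p/n,1)/\sqrt{\log p/n}\to\infty$, and the probability in Theorem \ref{th:lower} tends to one.
\end{proof}

In the two remaining proofs we use that, for Gaussian data, $\Sigma_n$ is distributed as the uncentered second moment matrix of $n'=n-1$ independent $N(0,\Sigma_0)$ vectors.

\begin{proof}[Proof of Theorem \ref{th:gauss}]
Let $\theta=0.999$. In this proof $B=\{1,2\}$, $N=\{3,\dots,p\}$, and
\[
A=\begin{pmatrix}1&\theta\\\theta&1\end{pmatrix},\qquad
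\omega=A^{-1}e_1=\frac{(1,-\theta)^T}{1-\theta^2},\qquad
\Sigma_n=\begin{pmatrix}\hat A&G^T\\G&D\end{pmatrix},\qquad\zeta^2=\frac{p-2}{n'} .
\]
Given the observations of the first two variables, the rows $z_j^T$ of $G$ are independent $N(0,\hat A/n')$. We have $n^{-1/2}=o(\zeta^2)$, and $\zeta$ is at most a small constant. Using (T1), with probability tending to one,
\[
|\hat A-A|_\infty=o(\zeta^2),\qquad\|G\|_2+\|D-I\|_2\le C\zeta .
\]

Let $\hat\Omega\in\cE(\gamma)$ have error $E\le\zeta^2$. No entry of its leading $2\times2$ block is zero. Its $(2,1)$ entry comes from the fit of column $1$ or of column $2$, and that fit is then within $E$ of the truth in both coordinates of $B$. The two cases are symmetric, so we treat a fit $\beta=(u,v)$ of column $1$ with $|u-\omega|_\infty\le E$.

By \eqref{ball}, $\gamma\le1/u_1\le1$. With $\varepsilon=E+|\hat A-A|_\infty\le2\zeta^2$,
\[
r_B=-\gamma\omega-G^Tv+O(\varepsilon),\qquad r_N=-Gu-(D+\gamma I)v .
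\]
The second equation gives $|v|_2\le C(\zeta+|r|_2)$. The first, together with $|r|_2^2\le r_1$, then gives $|r|_2^2+\gamma\le C(\zeta^2+\zeta|r|_2)$. Therefore $|r|_2$ and $|v|_2$ are $O(\zeta)$, while $\gamma$ and $|r_B|_2$ are $O(\zeta^2)$.

Put $f=G\omega$. Then $r_N=-(f+v)+O(\zeta^2)$, and
\[
(Hr)_N=Gr_B+(D+\gamma I)r_N=-(f+f'+v)\qquad\text{with }|f'|_2=O(\zeta^2).
\]
Condition \eqref{fit} says $v_j(f_j+f_j'+v_j)\le0$. Thus $v_j=-t_j(f_j+f_j')$ for some $t_j\in[0,1]$. Substitution gives
\[
(Hr)_B=(\hat A+\gamma I)r_B+G^Tr_N=-\gamma e_1+\sum_jf_j\big(t_jAz_j-(1-t_j)z_j\big)+O(\varepsilon+\zeta^3).
\]
The vector $y=(2\theta-1,-1)^T$ has the same signs as $u$, so $y^T(Hr)_B\ge0$ by \eqref{fit}. Hence
\begin{equation}\label{F}
0\le\sum_jF(z_j)+C(\varepsilon+\zeta^3),\qquad
F(z)=\max\big\{(\omega^Tz)(y^TAz),\,-(\omega^Tz)(y^Tz)\big\}.
\end{equation}
The sum depends neither on the fit nor on $\gamma$. The function $F$ is continuous and homogeneous of degree two. Chebyshev's inequality, applied conditionally, and $\hat A\to A$ give
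\[
\sum_jF(z_j)=\zeta^2(\bar F+o_P(1)),\qquad\bar F=\E F(z),\quad z\sim N(0,A).
\]

It remains to check that $\bar F<0$. Put $\sigma=\sqrt{1-\theta^2}$ and write $z=(\theta V+\sigma U,V)^T$ with independent standard normal $U,V$. Then $\omega^Tz=U/\sigma$, $\E[Uy^TAz]=-\sigma(1-\theta)$, and
\[
y^T(A+I)z=aU-bV,\qquad a=\sigma(3\theta-2),\quad b=(5\theta+2)(1-\theta).
\]
Therefore $\sigma\bar F=-\sigma(1-\theta)+\E(bUV-aU^2)_+$. Polar coordinates give
\[
\E(bUV-aU^2)_+=\frac2\pi\int_0^{b/a}\frac{bw-aw^2}{(1+w^2)^2}\,dw\le\frac{b^3}{3\pi a^2}<2\cdot10^{-5},
\]
whereas $\sigma(1-\theta)>4\cdot10^{-5}$. So $\bar F$ is a negative absolute constant. For small $\zeta$, \eqref{F} now gives $\varepsilon\ge c\zeta^2$, and hence $E\ge cp/n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:dense}]
Constants may depend on $L$. By (T1), the spectrum of $\Sigma_n$ lies in $[c,C]$ with probability tending to one. Put $\Theta=\Sigma_n^{-1}$. By \eqref{ball} and \eqref{stop}, every fit of column $i$ under consideration satisfies
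\begin{equation}\label{near}
|\beta-\Theta e_i|_2^2\le C|r|_2^2\le C\lambda_n .
\end{equation}

The off-diagonal part of $\Theta e_i$ is $-\Theta_{ii}\hat b$, where $\hat b$ is the coefficient vector in the regression of variable $i$ on the others. Condition on the other variables, and let $S$ be their sample covariance. Then $\hat b$ is Gaussian with covariance $((\Omega_0)_{ii}\,n'S)^{-1}$. When $\|S\|_2\le C$, this covariance is $\succeq(c/n)I$. So $\hat b$ is distributed as a $N(0,(c/n)I)$ vector plus an independent vector.

Condition on the latter too, and fix $t\in(0,1)$. The events $|\hat b_j|\le t\sqrt{c/n}$ are independent, each with probability at most $t$. By Hoeffding's inequality and a union bound over $i$, at most $2tp$ of them occur in any column, except with probability $pe^{-2t^2p}$. Since $\Theta_{ii}\ge c$, \eqref{near} shows that $\beta$ has at most
\[
1+2tp+Cn\lambda_n/t^2=2tp+o(p)
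\]
zero entries. As $t$ is arbitrary, the first assertion follows.

For the second, let $\tilde\Sigma=\Omega_0^{1/2}\Sigma_n\Omega_0^{1/2}$. From $\Theta-\Omega_0=\Theta(\Sigma_0-\Sigma_n)\Omega_0$ we get $\|\Theta-\Omega_0\|_F\ge c\|\tilde\Sigma-I\|_F$. Put $l=\lfloor p/2\rfloor$. An off-diagonal $l\times l$ block of $\tilde\Sigma$ has the form $Z_1^TZ_2/n'$, with independent $n'\times l$ standard Gaussian matrices $Z_1,Z_2$. By (T1), the singular values of $Z_1$ are at least $c\sqrt n$ with probability tending to one. Conditionally on such a $Z_1$, the squared Frobenius norm of the block stochastically dominates $(c/n)\chi^2_{l^2}$. Thus $\|\Theta-\Omega_0\|_F^2\ge cp^2/n$ with probability tending to one.

Finally, \eqref{near} gives $\|\hat\Omega-\Theta\|_F^2\le Cp\lambda_n=o(p^2/n)$ before symmetrization. Since $\Theta$ is symmetric, symmetrization at most doubles this quantity. The triangle inequality completes the proof.
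\end{proof}

\end{document}
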